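\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cost}{\operatorname{cost}}

\begin{document}

\title[Optimality of Nystr\"om subsampling for the FLR model]{Computational Optimality of the Nystr\"om Method for Functional Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nystr\"om subsampling lowers the cost of kernel methods for functional linear regression while keeping the minimax rate. We prove that, up to logarithmic factors, no algorithm is cheaper. We consider all algorithms that adaptively read $Q$ exact numbers about $n$ curves, each an entry of the kernel matrix or a stored linear feature of one curve, such as a grid value. For every Gaussian predictor with eigenvalue decay $b$ and every smoothness $s\ge0$, the best squared prediction error is of order $n^{-\nu/(\nu+1)}+Q^{-\nu/(\nu+2)}$, where $\nu=b(1+2s)$, up to a factor $\log^2n$ in $Q$. The minimax rate therefore costs $n^{1+1/(\nu+1)}$, up to logarithms. For $s\le\frac12$, plain uniform Nystr\"om subsampling attains the whole trade-off, and needs only a fourth moment condition to do so. The lower bound rests on a rearrangement of the Gaussian sample that changes the slope function but none of the answers the algorithm has received.
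\end{abstract}

\keywords{Functional linear regression, reproducing kernel Hilbert space, Nystr\"om subsampling, query complexity, minimax lower bound}
\maketitle

\section{Introduction}

The functional linear regression (FLR) model, which goes back to Ramsay and Dalzell \cite{RD}, predicts a scalar response from a curve:
\begin{equation}\label{model}
Y=\int_S X(t)\beta^*(t)\,dt+\epsilon .
\end{equation}
Here $S$ is a compact Euclidean set, $\E\|X\|_{L^2}^2<\infty$, and the noise $\epsilon$ is centred, independent of $X$ and of variance $\sigma^2$. The slope $\beta^*$ is estimated from independent copies $(X_i,Y_i)_{i\le n}$, usually by principal components \cite{HH} or by regularization in a reproducing kernel Hilbert space (RKHS) \cite{YC,CY}. The statistical side of the RKHS approach is well understood. With eigenvalue decay $b$ and smoothness $s$ (see Section \ref{mr}), the minimax squared prediction error is of order $n^{-\nu/(\nu+1)}$ \cite{CY,ZZLL}, where throughout
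\[
\nu:=b(1+2s).
\]

Gupta and Sivananthan \cite{GS} asked whether this rate can be kept at a cost below the $O(n^3)$ operations of the kernel method. They answered with a Nystr\"om estimator, which uses $m$ subsampled curves and $O(m^2n)$ operations. Behind their question lies another one: what is the least cost at which \emph{any} algorithm reaches a given accuracy? An algorithm could choose each kernel entry in the light of all previous answers, or bypass the kernel matrix and read the curves themselves.

We answer this question up to logarithmic factors. The lower bound does not rely on a specially built kernel or design. It holds for each Gaussian predictor with polynomial eigenvalue decay, for instance Brownian motion with a Sobolev kernel, even if the algorithm knows the covariance.

\subsection{Related work}
The Nystr\"om method was brought to kernel learning in \cite{WS}. With leverage score sampling, a number of landmarks equal to the effective dimension times a logarithm preserves the optimal rates \cite{AM,RCR}; see \cite{DV} for sub-Gaussian inputs and \cite{FALKON} for a fast solver. For the FLR model, Theorem 3.1 of \cite{GS} covers $0\le s\le\frac12$, and its stated condition on the subsample size amounts to $m\gtrsim n^{b^2/(\nu+1)}$.

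The closest lower bounds are those of Cesa-Bianchi, Mansour and Shamir \cite{CMS}, and of Fern\'andez, Woodruff and Yasuda \cite{FWY}. The latter show that approximating the ridge coefficient vector takes $n$ times the effective dimension kernel entries. They note that this does not measure predictive performance, and ask for bounds in terms of statistical risk. Both papers use block kernel matrices made from repeated basis vectors, in which most queries return zero. In \eqref{model} with Gaussian $X$, every query returns an informative real number. Worst-case bounds for reading single coordinates of the covariates appear in \cite{CSS,HK}. Yan and Yao \cite{YY} find the minimax rate for FLR when the curves are observed with noise at random points that the algorithm does not choose.

For Gaussian data the kernel matrix is a Wishart matrix. Lower bounds for matrix--vector queries use the fact that the unobserved part is again Wishart \cite{BHSW}, which fails for entry queries. A fixed set of Wishart entries is close to a set of independent Gaussians when, among other conditions, its size is small compared with the squared dimension \cite{BBH}. Our sets are adaptive and much larger than that.

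\subsection{Contributions}
\begin{itemize}[label={},leftmargin=1em]
\item \textbf{A lower bound for all algorithms.} With $Q$ adaptive queries, the squared prediction error is at least of order $n^{-\nu/(\nu+1)}+(Q\log^2n)^{-\nu/(\nu+2)}$, with a corresponding bound in the RKHS norm (Theorem \ref{main}(a)). This is the main result.\smallskip
\item \textbf{Optimality of Nystr\"om subsampling.} For $s\le\frac12$, uniform subsampling attains these bounds without the logarithm. In particular $m\asymp n^{1/(\nu+1)}$ landmarks and $O(nm\log n)$ operations give the minimax rate. An averaged estimator covers $s>\frac12$. These upper bounds adapt known techniques and show that the lower bound is sharp.
\end{itemize}

Section \ref{preliminaries} describes the algorithms. Section \ref{mr} states and proves the main theorem, using lemmas established in Section \ref{supp}. Section \ref{example} works out the Brownian example.

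\subsection{Notations}
We write $|\cdot|$ for the Euclidean norm of a vector or the size of a set, and $\|\cdot\|$ for the operator norm. For matrices, $\ip{\cdot}{\cdot}$ is the entrywise inner product and $G_U$ consists of the rows of $G$ indexed by $U$. The range of an operator is $\mathcal R(\cdot)$, the orthogonal projection onto $F$ is $P_F$, and $\mathsf N(\cdot,\cdot)$ is the Gaussian law. Constants in $\lesssim$ and $\asymp$ depend only on the constants in the assumptions, on $\sigma$, and on the exponent $\gamma$ below.

\section{Preliminaries}\label{preliminaries}

Let $\cH$ be an RKHS on $S$ with a bounded measurable kernel $k$, embedded in $L^2(S)$ by the inclusion $J$. Put $T=JJ^*$, $C=\E[X\otimes X]$ and
\[
Z_i=J^*X_i=\int_Sk(\cdot,t)X_i(t)\,dt,\qquad A=J^*CJ=\E[Z_i\otimes Z_i].
\]
For $\beta\in\cH$ we have $\ip{X_i}{\beta}_{L^2}=\ip{Z_i}{\beta}_\cH$ and $\|C^{1/2}\beta\|_{L^2}=\|A^{1/2}\beta\|_\cH$. We write $A_\lambda=A+\lambda I$ and $\hat A_r=\frac1r\sum_{i\le r}Z_i\otimes Z_i$, and $\mathcal N(\lambda)=\operatorname{trace}(AA_\lambda^{-1})$ for the effective dimension. The kernel matrix is
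\[
\bK_{il}=\ip{Z_i}{Z_l}_\cH=\int_S\int_Sk(t,t')X_i(t)X_l(t')\,dt\,dt'.
\]

\subsection{Algorithms with a query budget}
A \emph{feature} $\phi(X)$ is a mean-square limit of variables $\ip{X}{f}_{L^2}$. Examples are spline or Fourier coefficients, the true principal component scores, and the values $X(t)$ of a mean-square continuous process on an interval. Fix $\gamma\ge1$ and a family $\mathcal F$ of at most $n^\gamma$ features, chosen independently of the data.

A \emph{$Q$-query algorithm} knows $k$, $C$ and $\sigma$, and receives all responses $Y_i$ and the diagonal of $\bK$ for free. It then asks for at most $Q$ numbers, each of the form
\[
\bK_{il}\qquad\text{or}\qquad\phi(X_i),\quad\phi\in\mathcal F .
\]
The answers are exact. Each query may depend measurably on everything seen so far and on internal randomness. Finally the algorithm chooses $f\in L^2(S)$ and $a\in\R^n$, and its estimator is
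\begin{equation}\label{output}
\hat\beta=f+\sum_{i=1}^na_iZ_i .
\end{equation}
Computation is not restricted, and forming the sum in \eqref{output} is free.

This class contains Nystr\"om methods with any rule for selecting landmarks, divide-and-conquer methods and iterative kernel solvers. It also contains every method that works from curves stored on a grid of polynomial size, with $Q$ the number of stored values it reads. A lower bound on $Q$ is thus a lower bound on running time, even if $\bK$ has been precomputed.

\subsection{Nystr\"om subsampling estimator}
Let $m\le n'\le n$, let $\cH_m=\operatorname{span}\{Z_1,\dots,Z_m\}$, and let $P_m$ be the projection onto $\cH_m$. As the data are i.i.d., taking the first $m$ curves is equivalent to uniform subsampling. The estimator of \cite{GS}, applied to the first $n'$ observations, is
\begin{equation}\label{nys}
\hat\beta_m=\arg\min_{\beta\in\cH_m}\frac1{n'}\sum_{i\le n'}\big(Y_i-\ip{\beta}{Z_i}_\cH\big)^2+\lambda\|\beta\|_\cH^2 .
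\end{equation}
It equals $\sum_{i\le m}a_iZ_i$, where $\mathbf Ma=\bK_{n'm}^\top\mathbf Y$. Here $\mathbf M=\bK_{n'm}^\top\bK_{n'm}+\lambda n'\bK_{mm}$, $\mathbf Y=(Y_i)_{i\le n'}$, and $\bK_{rm}$ is the upper left $r\times m$ block of $\bK$. It needs at most $n'm$ queries.

\subsection{An averaged estimator}
For $s>\frac12$ we combine averaging \cite{ZDW,LS} with bias correction, in the spirit of \cite{GSW}. Let $t_0=\lceil s+\frac12\rceil$. Given disjoint batches $U_1,\dots,U_{t_0}$ of $m$ observations, set $\beta_0=0$ and
\begin{equation}\label{chain}
\beta_t=\arg\min_{\beta\in\cH}\frac1m\sum_{i\in U_t}\big(Y_i-\ip{\beta}{Z_i}_\cH\big)^2+\lambda\|\beta-\beta_{t-1}\|_\cH^2 .
\end{equation}
By the representer theorem, $\beta_{t_0}$ has the form \eqref{output} and needs at most $(t_0m)^2$ queries. Let $\hat\beta_{\rm av}$ be the average of $\lceil m^\nu\rceil$ copies of $\beta_{t_0}$ computed from disjoint data.

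\section{Main Results}\label{mr}

We use the following assumptions.

\begin{assumption}\label{as1}
For some $s\ge0$, $\beta^*\in\mathcal B_s:=\{A^sh:\|h\|_\cH\le1\}$.
\end{assumption}

\begin{assumption}\label{as2}
The positive eigenvalues $\tau_1\ge\tau_2\ge\cdots$ of $A$, with orthonormal eigenvectors $e_j$, satisfy $\tau_j\asymp j^{-b}$ for some $b>1$.
\end{assumption}

By the polar decomposition of $J^*$, the $\tau_j$ are the positive eigenvalues of $\Lambda=T^{1/2}CT^{1/2}$, and $\mathcal B_s=\{T^{1/2}\Lambda^sh:\|h\|_{L^2}\le1\}$. So these are the source and decay conditions of \cite{GS}. Assumption \ref{as2} gives $\mathcal N(\lambda)\lesssim\lambda^{-1/b}$.

\begin{assumption}\label{as3}
\emph{(i)} There is $d\ge1$ with $\E\ip{X}{f}_{L^2}^4\le d\,(\E\ip{X}{f}_{L^2}^2)^2$ for all $f\in L^2(S)$; or

\noindent\emph{(ii)} $X$ is a centred Gaussian process and $\epsilon\sim\mathsf N(0,\sigma^2)$ with $\sigma>0$.
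\end{assumption}

Part (ii) implies part (i) with $d=3$. Fix a constant $c_*$ so large that
\begin{equation}\label{lambda}
\lambda=c_*m^{-b}\quad\text{satisfies}\quad 2^{11}d\,\mathcal N(\lambda)\le m\quad\text{for all }m\ge1,
\end{equation}
and put
\[
N(n,Q)=\min\big\{n^{\frac1{\nu+1}},\,Q^{\frac1{\nu+2}}\big\},\qquad\text{so that}\qquad N(n,Q)^{-\nu}\asymp n^{-\frac{\nu}{\nu+1}}+Q^{-\frac{\nu}{\nu+2}} .
\]

\begin{theorem}\label{main}
Let Assumptions \ref{as1} and \ref{as2} hold. There is a constant $n_0$ such that the following is true for all $Q\ge n\ge n_0$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item Under Assumption \ref{as3}(ii), for every $\mathcal F$ and every $Q$-query algorithm there is $\beta^*\in\mathcal B_s$ such that, with probability at least $1/40$,
\[
\|C^{\frac12}(\hat\beta-\beta^*)\|_{L^2}^2\gtrsim N(n,Q\log^2n)^{-\nu},\qquad
\|\hat\beta-\beta^*\|_\cH^2\gtrsim N(n,Q\log^2n)^{-2sb}.
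\]
The second norm is infinite if $\hat\beta\notin\cH$.
\item Let Assumption \ref{as3}(i) hold and $s\le\frac12$. Take $m=\lfloor N(n,Q)\rfloor$, $n'=\lfloor m^{\nu+1}\rfloor$ and $\lambda$ as in \eqref{lambda}. Then $\hat\beta=\hat\beta_m$ reads at most $Q$ entries of $\bK$ and, uniformly on $\mathcal B_s$,
\begin{equation}\label{upper}
\E\|C^{\frac12}(\hat\beta-\beta^*)\|_{L^2}^2\lesssim N(n,Q)^{-\nu},\qquad
\E\|\hat\beta-\beta^*\|_\cH^2\lesssim N(n,Q)^{-2sb}.
\end{equation}
\item Let Assumption \ref{as3}(ii) hold and $s\ge0$. Take $m=\lfloor N(n,Q)/(2t_0^2)\rfloor$ and $\lambda$ as in \eqref{lambda}. Then $\hat\beta=\hat\beta_{\rm av}$ reads at most $Q$ entries of $\bK$ and satisfies \eqref{upper}.
\end{enumerate}
\end{theorem}

Comparing the two terms of $N(n,Q)$ gives the cost of the minimax rate.

\begin{corollary}\label{cor}
Let Assumptions \ref{as1}, \ref{as2} and \ref{as3}(ii) hold, and put $Q_n=n^{1+\frac1{1+b+2sb}}$. An expected squared prediction error $O(n^{-\nu/(\nu+1)})$, uniformly on $\mathcal B_s$, is attained with $Q_n$ queries. It cannot be attained with $o(Q_n/\log^2n)$ queries.
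\end{corollary}

\subsection{Proof of part (a)}
\begin{proof}
We follow Assouad's scheme. The perturbations mix two groups of well separated eigenvalues, which lets us deal with the free sum in \eqref{output}.

\smallskip\noindent\textit{The prior.}
Put $N=\lceil N(n,Q\log^2n)\rceil$. By Assumption \ref{as2} there is a fixed integer $\ell\ge2$ with $\tau_{\ell N}\le\tau_{2N}/2$. Let $\mathcal K$ be the set of integers in $(N,2N]\cup(\ell N,(\ell+1)N]$, and identify $\R^{\mathcal K}$ with $\R^N\times\R^N$. Put $\Theta=\operatorname{diag}(\tau_j)_{j\in\mathcal K}$. Its diagonal entries are all of order $N^{-b}$. The score vectors
\[
\chi_i=\big(\tau_j^{-1/2}\ip{Z_i}{e_j}_\cH\big)_{j\in\mathcal K}
\]
are standard Gaussian. Define a linear map $\theta:L^2(S)\to\R^{\mathcal K}$ by $\theta(\beta)=\E[\ip{X_1}{\beta}_{L^2}\chi_1]$. On $\cH$ it is given by $\theta(\beta)=(\tau_j^{1/2}\ip{\beta}{e_j}_\cH)_{j\in\mathcal K}$. Hence $\theta(Z_i)=\Theta\chi_i$, and Bessel's inequality gives
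\begin{equation}\label{bessel}
\|C^{1/2}\beta\|_{L^2}^2\ge|\theta(\beta)|^2,\qquad\|\beta\|_\cH^2\ge|\theta(\beta)|^2/\tau_N .
\end{equation}

Let $o_1,\dots,o_N$ be a uniformly random orthonormal basis of $\R^N$, and let $\vartheta_1,\dots,\vartheta_N$ be independent uniform signs. Put
\[
u_j=\frac{(o_j,o_j)}{\sqrt2},\qquad v_j=\frac{(o_j,-o_j)}{\sqrt2},\qquad\theta^*=\delta\sum_{j\le N}\vartheta_ju_j,\qquad\delta^2=cN^{-\nu-1},
\]
where $c>0$ is a small constant. Let $\beta^*$ be the element of $\operatorname{span}\{e_j:j\in\mathcal K\}$ with $\theta(\beta^*)=\theta^*$. Then $\|A^{-s}\beta^*\|_\cH^2\lesssim N^{\nu+1}\delta^2=c$, so $\beta^*\in\mathcal B_s$ when $c$ is small.

\smallskip\noindent\textit{Reduction to tests.}
Let $\theta_j'=\theta^*-\delta\vartheta_ju_j$. Define $\hat\vartheta_j$ as the sign $\vartheta$ for which $\ip{v_j}{\Theta^{-1}(\theta'_j+\delta\vartheta u_j)}$ is nearer to
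\begin{equation}\label{stat}
\ip{v_j}{\Theta^{-1}\theta(\hat\beta)}=\ip{v_j}{\Theta^{-1}\theta(f)}+\sum_ia_i\ip{v_j}{\chi_i}.
\end{equation}
By the choice of $\ell$, $|\ip{v_j}{\Theta^{-1}u_j}|\ge\frac12(\tau_{\ell N}^{-1}-\tau_{2N}^{-1})\ge1/(2\tau_{2N})$. So $\hat\vartheta_j\ne\vartheta_j$ implies $|\ip{v_j}{\Theta^{-1}\theta(\hat\beta-\beta^*)}|\ge\delta/(2\tau_{2N})$. Since the $v_j$ are orthonormal,
\begin{equation}\label{hamming}
|\theta(\hat\beta-\beta^*)|^2\gtrsim\delta^2\,|\{j:\hat\vartheta_j\ne\vartheta_j\}| .
\end{equation}
We claim that $\Prob(\hat\vartheta_j\ne\vartheta_j)\ge1/20$ for each $j$. Granting this, there are at least $N/40$ errors with probability at least $1/40$, and the same holds for some fixed realization of the prior. As $N\delta^2\asymp N^{-\nu}$, part (a) then follows from \eqref{bessel} and \eqref{hamming}.

\smallskip\noindent\textit{Proof of the claim.}
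Fix $j$, and condition on the basis and on the other signs. If $N\ge n^{1/(\nu+1)}$, the two possible laws of the whole sample have Kullback--Leibler divergence $2n\delta^2/\sigma^2\le2c/\sigma^2$, and Pinsker's inequality proves the claim. Otherwise $N^{\nu+2}\ge Q\log^2n$, that is,
\begin{equation}\label{budget}
\delta^2Q\log^2n\le cN .
\end{equation}

In this case we apply Lemma \ref{key}. Write $\phi(X_i)=\ip{\phi^\circ}{\chi_i}+\phi_i^\perp$, where $\phi^\circ=\E[\phi(X_1)\chi_1]$. By Gaussianity, the $\phi_i^\perp$ and the scores outside $\mathcal K$ are jointly independent of the $\chi_i$. Condition on them as well, and on
\[
R_i=Y_i-\ip{\theta'_j}{\chi_i}=\delta\vartheta_j\ip{u_j}{\chi_i}+\epsilon_i,\qquad i\le n .
\]
The joint law of all the conditioning variables does not depend on $\vartheta_j$. Given these variables and $\vartheta_j$, the $\chi_i$ are independent and
\[
\chi_i\sim\mathsf N\Big(\vartheta_j\frac{\delta R_i}{\sigma^2+\delta^2}\,u_j,\ I-\frac{\delta^2}{\sigma^2+\delta^2}\,u_ju_j^\top\Big).
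\]
A query $\bK_{il}$ now amounts to $\ip{\chi_i}{\Theta\chi_l}$, and a query $\phi(X_i)$ to $\ip{\phi^\circ}{\chi_i}$. The responses and the statistic \eqref{stat} require only the $2n$ further numbers $\ip{\theta'_j}{\chi_i}$ and $\ip{v_j}{\chi_i}$.

Put $z_i=(2\Theta/\tau_{(\ell+1)N})^{1/2}\chi_i$. Then $\hat\vartheta_j$ is a test as in Lemma \ref{key} with at most $3Q$ queries, where $p=2N$, the unit vector $u$ is proportional to $\Theta^{1/2}u_j$, and
\[
\mathcal D=\Theta^{-1/2}\big(\{\phi^\circ:\phi\in\mathcal F\}\cup\{v_j,\theta_j'\}\big),\qquad|\mathcal D|\le n^{\gamma+1}.
\]
For large $n$ we have $\log^2n\le p\le n$ and $\delta\le\sigma$, so the covariance of $z_i$ lies between $I$ and a constant multiple of $I$. With probability $1-o(1)$, $\|\mu\|_\infty^2\lesssim\delta^2\max_iR_i^2\lesssim\delta^2\log n$. Then \eqref{budget} gives \eqref{small} if $c$ is small.

It remains to check \eqref{incoh}. The vectors $u_j$, $v_j$ and $\theta'_j/|\theta'_j|$ are orthonormal. Under the prior, each has the form $w=(o,\pm o)/\sqrt2$ with $o$ uniform on the sphere. If $F$ is spanned by $r$ of the $\phi^\circ$, then $|P_Fw|$ is a $1$-Lipschitz function of $o$ with $\E|P_Fw|^2\le r/N$. Use Lemma \ref{conc}(ii) and a union bound over $r\ge1$ and the at most $n^{\gamma r}$ spaces $F$. With probability $1-o(1)$, all three vectors satisfy $|P_Fw|^2\le\eta_r$ for all such $F$, where $\eta_r\asymp r\log n/N$.

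Let $F_0=\operatorname{span}\{v_j,\theta'_j\}$. If $\eta_r\le\frac14$, every $g\in F$ satisfies $|P_{F_0^\perp}g|^2\ge|g|^2/2$ and $\ip{u_j}{P_{F_0^\perp}g}^2=\ip{u_j}{g}^2\le\eta_r|g|^2$. Hence $|P_{F+F_0}u_j|^2\le4\eta_r$, and this bound is trivial if $\eta_r>\frac14$. Passing from $\chi_i$ to $z_i$ multiplies it by at most the condition number of $\Theta$. This proves \eqref{incoh}.

Lemma \ref{key} now gives $\Prob(\hat\vartheta_j\ne\vartheta_j)\ge(1-o(1))/16\ge1/20$.
\end{proof}

\subsection{Proof of part (b)}
\begin{proof}
We have $n'\le n$ and $n'm\le Q$. Since $A\preceq A_\lambda$, $\lambda I\preceq A_\lambda$ and $\lambda\asymp m^{-b}$, both bounds in \eqref{upper} follow from
\begin{equation}\label{goal}
\E\|A_\lambda^{1/2}(\hat\beta-\beta^*)\|_\cH^2\lesssim m^{-\nu}.
\end{equation}
Let $\mathcal E$ be the event that the conclusion of Lemma \ref{iso} holds for $r=m$ and for $r=n'$. Write $\|\beta\|_*^2=\ip{\beta}{(\hat A_{n'}+\lambda I)\beta}_\cH$, and let $\bar\beta$ minimize the objective of \eqref{nys} over all of $\cH$. That objective equals $\|\beta-\bar\beta\|_*^2$ plus a constant. So $\hat\beta_m$ is the $\|\cdot\|_*$-orthogonal projection of $\bar\beta$ onto $\cH_m$, and on $\mathcal E$
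\[
\tfrac12\|A_\lambda^{1/2}(\hat\beta_m-\beta^*)\|_\cH^2\le\|\hat\beta_m-\beta^*\|_*^2\le\underbrace{\|\bar\beta-\beta^*\|_*^2}_{\textit{Term-1}}+\underbrace{\|(I-P_m)\beta^*\|_*^2}_{\textit{Term-2}} .
\]
As $s\le\frac12$, we have $\|A_\lambda^{-1/2}\beta^*\|_\cH\le\lambda^{s-1/2}$.

\smallskip\noindent\textit{Estimation of Term-1.}
On $\mathcal E$ this term is at most $2\|A_\lambda^{-1/2}(\frac1{n'}\sum_{i\le n'}\epsilon_iZ_i-\lambda\beta^*)\|_\cH^2$. The mean of this quantity is at most $2\sigma^2\mathcal N(\lambda)/n'+2\lambda^{1+2s}\lesssim m^{-\nu}$.

\smallskip\noindent\textit{Estimation of Term-2.}
The vector $v=(I-P_m)\beta^*$ is orthogonal to $Z_1,\dots,Z_m$ and independent of the other curves. So $\E[\|v\|_*^2\mid Z_1,\dots,Z_m]\le\|A_\lambda^{1/2}v\|_\cH^2$. Since $\hat A_m(I-P_m)=0$, the inequality $A_\lambda\preceq2(\hat A_m+\lambda I)$ gives $\|A_\lambda^{1/2}(I-P_m)\|^2\le2\lambda$. In that case
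\[
\|A_\lambda^{1/2}v\|_\cH^2\le\|A_\lambda^{1/2}(I-P_m)A_\lambda^{1/2}\|^2\lambda^{2s-1}\le4\lambda^{1+2s}\lesssim m^{-\nu}.
\]

Outside $\mathcal E$ we use $\lambda\|\hat\beta_m\|_\cH^2\le\frac1{n'}\sum_{i\le n'}Y_i^2$. The event $\mathcal E$ depends only on the curves, so Assumption \ref{as3}(i) and the Cauchy--Schwarz inequality give $\E[Y_i^2\mathbf 1_{\mathcal E^c}]\lesssim\Prob(\mathcal E^c)^{1/2}$. The contribution of $\mathcal E^c$ to \eqref{goal} is therefore $\lesssim m^be^{-m/(64d^2)}\lesssim m^{-\nu}$.
\end{proof}

\subsection{Proof of part (c)}
\begin{proof}
The estimator uses at most $2t_0m^{\nu+1}\le n$ observations and $2t_0^2m^{\nu+2}\le Q$ queries. We again prove \eqref{goal}. Let $\hat A$ be the empirical covariance of the batch $U_t$. By \eqref{chain},
\begin{equation}\label{rec}
\beta_t-\beta^*=(\hat A+\lambda I)^{-1}\Big(\lambda(\beta_{t-1}-\beta^*)+\frac1m\sum_{i\in U_t}\epsilon_iZ_i\Big).
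\end{equation}
The number $\varrho=\|A_\lambda^{1/2}(\hat A+\lambda I)^{-1}A_\lambda^{1/2}\|$ is always at most $1+\tau_1/\lambda$, and it is at most $2$ on the event of Lemma \ref{iso}. Hence $\E\varrho^2\lesssim1$. Since $\hat A$ has rank at most $m$, \eqref{rec} gives
\[
\E\|A_\lambda^{1/2}(\beta_t-\beta^*)\|_\cH^2\le\E\varrho^2\cdot\E\|A_\lambda^{1/2}(\beta_{t-1}-\beta^*)\|_\cH^2+\sigma^2\E\varrho .
\]
Thus $A_\lambda^{1/2}\beta_{t_0}$ has variance $O(1)$, and $A_\lambda^{1/2}\hat\beta_{\rm av}$ has variance $O(m^{-\nu})$.

By \eqref{rec}, the bias is $-\Gamma^{t_0}\beta^*$, where $\Gamma=\lambda\E(\hat A+\lambda I)^{-1}\preceq\E[\varrho]\,\lambda A_\lambda^{-1}$. The Gaussian law of $Z_i$ is invariant under each reflection $e_j\mapsto-e_j$, so every $e_j$ is an eigenvector of $\Gamma$. Hence $\Gamma$ commutes with $A$, and
\[
\|A_\lambda^{1/2}\Gamma^{t_0}A^s\|^2\lesssim\sup_{\tau\ge0}\lambda^{2t_0}(\tau+\lambda)^{1+2s-2t_0}=\lambda^{1+2s}\lesssim m^{-\nu}.\qedhere
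\]
\end{proof}

\begin{remark}[Running time]\label{time}
In part (b) the arithmetic can be reduced to $O(Q\log n)$ operations by the preconditioning of \cite{RT}. Let $\Pi$ be a subsampled randomized Hadamard transform with $O(m\log m)$ rows. By \cite[Theorem 1.3]{Tropp}, with probability $1-O(1/m)$ it multiplies the norm of each vector in $\mathcal R(\bK_{n'm})$ by a factor in $[0.40,1.48]$. Then $\tilde{\mathbf M}=(\Pi\bK_{n'm})^\top\Pi\bK_{n'm}+\lambda n'\bK_{mm}$ satisfies $0.16\,\mathbf M\preceq\tilde{\mathbf M}\preceq2.2\,\mathbf M$. As $m^2\le n'$, its pseudoinverse $\tilde{\mathbf M}^+$ costs $O(n'm\log n)$ operations.

Each step $a\leftarrow a+0.16\,\tilde{\mathbf M}^+(\bK_{n'm}^\top\mathbf Y-\mathbf Ma)$ costs $O(n'm)$ and multiplies the $\|\cdot\|_*$-distance to $\hat\beta_m$ by at most $0.93$. From $a=0$ the squared distance is at most $|\mathbf Y|^2/n'$, which has bounded mean. So $O(\log n)$ steps give the rates \eqref{upper} in probability.
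\end{remark}

\section{Supplementary Results}\label{supp}

The first lemma is a regularized form of the lower tail bounds of \cite{KM,Oli}. We include the short proof.

\begin{lemma}\label{iso}
Let Assumption \ref{as3}(i) hold and $r\ge2^{11}d\,\mathcal N(\lambda)$. With probability at least $1-e^{-r/(32d^2)}$, we have $A_\lambda\preceq2(\hat A_r+\lambda I)$.
\end{lemma}

\begin{proof}
Let $\mathcal V=\{v:\ip{v}{Av}_\cH=1,\ \lambda\|v\|_\cH^2\le1\}$ and $\psi(t)=\min\{t^2,d\}$. Since $\psi(t)\ge t^2-t^4/(4d)$, we have $\E\psi(\ip{v}{Z_1}_\cH)\ge\frac34$ on $\mathcal V$. The function $\psi$ is $2\sqrt d$-Lipschitz, and $\|A_\lambda^{1/2}v\|_\cH^2\le2$ on $\mathcal V$. By symmetrization and contraction,
\[
\E\sup_{v\in\mathcal V}\Big(\E\psi(\ip{v}{Z_1}_\cH)-\frac1r\sum_{i\le r}\psi(\ip{v}{Z_i}_\cH)\Big)\le4\sqrt{\frac{2d\,\mathcal N(\lambda)}{r}}\le\frac18 .
\]
By the bounded differences inequality, the supremum is at most $\frac14$ with the stated probability. Then $\ip{v}{\hat A_rv}_\cH\ge\frac12$ on $\mathcal V$, and homogeneity gives $A\preceq2\hat A_r+\lambda I$.
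\end{proof}

\begin{lemma}\label{conc}
\emph{(i)} \cite[Theorem II.13]{DS} With probability at least $1-2e^{-t^2/2}$, all singular values of an $r\times q$ standard Gaussian matrix, $r\le q$, are within $\sqrt r+t$ of $\sqrt q$.

\noindent\emph{(ii)} \cite[Theorem 5.1.4]{Ver} A $1$-Lipschitz function of a uniform point on the unit sphere of $\R^N$ exceeds its mean by $t$ with probability at most $2e^{-c'Nt^2}$, where $c'>0$ is absolute.
\end{lemma}

\begin{lemma}[Grothendieck's inequality, {\cite[Theorem 3.5.1]{Ver}}]\label{groth}
If a real matrix satisfies $\sum_{i,l}m_{il}\varepsilon_i\varepsilon'_l\le1$ for all signs $\varepsilon_i,\varepsilon'_l$, then $|\sum_{i,l}m_{il}\ip{w_i}{w'_l}|\le2\max_i|w_i|\max_l|w'_l|$ for all Euclidean vectors $w_i,w'_l$.
\end{lemma}

The next lemma is the core of the paper.

\begin{lemma}\label{key}
For all $\kappa,\gamma\ge1$ there are $c_0>0$ and $n_0$ with the following property. Let $Q\ge n\ge n_0$ and $\log^2n\le p\le n$. Let $z_i\sim\mathsf N(\vartheta\mu_iu,\Sigma)$, $i\le n$, be independent vectors in $\R^p$, where $|u|=1$, $I\preceq\Sigma\preceq\kappa I$, and only the sign $\vartheta$ is unknown. Let $\mathcal D\subset\R^p$ have at most $n^\gamma$ elements. Assume that
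\begin{gather}
|P_Fu|^2\le\frac{\kappa r\log n}{p}\quad\text{whenever $F$ is spanned by $r$ elements of $\mathcal D$},\label{incoh}\\
\|\mu\|_\infty^2\,Q\log n\le c_0p .\label{small}
\end{gather}
Suppose that a test $\hat\vartheta$ sees all $|z_i|^2$ and at most $Q$ adaptively chosen numbers $\ip{z_i}{z_l}$ or $\ip{\phi}{z_i}$, $\phi\in\mathcal D$. Then
\[
\Prob_{\vartheta=1}(\hat\vartheta=-1)+\Prob_{\vartheta=-1}(\hat\vartheta=1)\ge\tfrac18 .
\]
\end{lemma}

The idea is as follows. Few vectors can take part in many queries, and we leave those alone. We shift the others by $\pm\mu_iu$ and correct them one at a time, so that no answer changes. The first-order changes in log-likelihood cancel between the two signs. This use of two opposite shifts is borrowed from proofs of the Mermin--Wagner theorem \cite{Pf,Ri}.

The difficulty is the second-order interaction between the corrections, which is governed by a matrix $\Omega$ depending on the adaptive queries. We control it by applying the same corrections to artificial perturbations of the answers. This bounds a norm of $\Omega$ by half of itself plus a constant.

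\begin{proof}
We fix the internal randomness of the test. We may assume $\mu\ne0$.

\smallskip\noindent\textit{Step 1: splitting the Gaussian vectors.}
Multiply all $z_i$ by $17$, and write $\mu$ again for $17\mu$. Rotate so that $u$ is the first basis vector. Write $z_i=(x_i,g_i)\in\R\times\R^{p-1}$ and let $G$ have rows $g_i$. The Gram matrix is then $xx^\top+GG^\top$.

Represent $z_i$ as the sum of $\vartheta\mu_iu$, a standard Gaussian vector, and an independent vector $(x_i^0,h_i)\sim\mathsf N(0,289\Sigma-I)$. Let $H$ have rows $h_i$. Given $(x^0,H)$, the entries of $x-x^0-\vartheta\mu$ and of $G-H$ are independent standard Gaussians. Call this conditional law $\Prob_\vartheta$. We also use it with $\vartheta=0$.

For a small constant $c_1=c_1(\kappa,\gamma)\le1$, put
\[
\alpha=8\sqrt p,\qquad D=\Big\lfloor\frac{c_1p}{\log n}\Big\rfloor,\qquad B=\frac{\alpha}{\sqrt D},\qquad\text{so that}\quad B^2\ge\frac{64\log n}{c_1}\ge64\log n .
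\]
For a subspace $F\subset\R^p$, let $\bar F\subset\R^{p-1}$ be its image under deletion of the first coordinate. Consider the pairs $(U,F)$ in which $U$ is a set of at most $D$ rows and $F$ is spanned by at most $D$ elements of $\mathcal D$. For small $c_1$ there are at most $e^{p/400}$ pairs. Apply Lemma \ref{conc}(i) with $t=\sqrt p/10$, the Gaussian tail bound, and a union bound. With probability $1-o(1)$, for all these pairs and all $q\in\R^U$,
\begin{equation}\label{rip}
|P_{\bar F^\perp}H_U^\top q|\ge\alpha|q|,\qquad\|H_U\|\le5\sqrt\kappa\,\alpha,\qquad\|x^0\|_\infty\le B/2 .
\end{equation}
Fix such a pair $(x^0,H)$ from now on. Define the open convex sets
\[
\mathcal G=\Big\{G:\max_{|U|\le D}\|(G-H)_U\|<\frac\alpha4\Big\},\qquad
\mathcal G'=\Big\{G:\max_{|U|\le D}\|(G-H)_U\|<\frac\alpha2\Big\}.
\]
By the same bounds, $\Prob_0(G\in\mathcal G,\ \|x\|_\infty\le B)=1-o(1)$.

\smallskip\noindent\textit{Step 2: moving the rows for a fixed set of queries.}
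Fix a set $E$ of at most $Q$ queries. Let $E_i$ consist of $i$ and all $l$ such that $\ip{z_i}{z_l}$ is in $E$, so that $l\in E_i$ if and only if $i\in E_l$. Let $F_i$ be the span of those $\phi$ for which $\ip{\phi}{z_i}$ is in $E$. Let $d_i$ be $|E_i|$ plus the number of these $\phi$, and put $L=\{i:d_i\le D\}$. Then
\begin{equation}\label{count}
\sum_id_i\le n+2Q\le3Q,\qquad|L^c|\le3Q/D .
\end{equation}
Order $L$ by decreasing $d_i$, breaking ties by the index. We write $l\prec i$ if $l,i\in L$ and $l$ comes first.

For $i\in L$, let $V_i$ be the pseudoinverse of $H_{E_i}P_{\bar F_i^\perp}$. By \eqref{rip},
\[
H_{E_i}V_i=I,\qquad\|V_i\|\le1/\alpha,\qquad\mathcal R(V_i)\perp\bar F_i .
\]
By \eqref{incoh}, $|P_{F_i}u|^2\le\kappa c_1d_i/D$. Hence $P_{F_i^\perp}u/|P_{F_i^\perp}u|^2=(1,\pi_i^0)$ with $|\pi_i^0|^2\le2\kappa c_1d_i/D$. Put $\pi_i=(I-V_iH_{E_i})\pi_i^0$. For small $c_1$, \eqref{rip} gives
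\begin{equation}\label{pi}
(1,\pi_i)\perp F_i,\qquad H_{E_i}\pi_i=0,\qquad|\pi_i|\le\sqrt{d_i/D}.
\end{equation}

Call $(\Delta,t)\in\R^{n\times n}\times\R^n$ \emph{admissible} if the rows of $\Delta$ and the entries of $t$ vanish outside $L$, and
\[
\rho_i:=|\Delta_i|/\alpha+|t_i|\,|\pi_i|\le B/16\quad\text{for }i\in L,\qquad\text{where }\Delta_i=(\Delta_{il})_{l\in E_i}.
\]
Let $\varphi$ be the density of $G$. For each admissible pair we construct a smooth injection $\Phi:\mathcal G\to\mathcal G'$, which adds a vector $w_i=w_i(G)$ to row $i$, with three properties.
\begin{enumerate}[label=(P\arabic*),leftmargin=3em]
\item For $i\notin L$, $w_i=0$. For $i\in L$, $|w_i|\le3\rho_i$ and $(t_i,w_i)\perp F_i$.
\item $\Phi(G)\Phi(G)^\top-GG^\top$ agrees with $\Delta+\Delta^\top$ at every $(i,l)$ with $l\in E_i$.
\item The quantity $\cost(\Delta,t):=-\log\big(\varphi(\Phi(G))\,|\det\nabla\Phi(G)|/\varphi(G)\big)$ satisfies
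\[
\cost(\Delta,t)\le\ip{\Omega}{\Delta}+\ip{y}{t}-\sum_{l\prec i}\Omega_{il}\ip{w_i}{w_l}+2\sum_i|w_i|^2 .
\]
Here $\Omega\in\R^{n\times n}$ and $y\in\R^n$ depend on $(E,G)$ but not on $(\Delta,t)$, and $\Omega_{il}=0$ unless $i\in L$ and $l\in E_i$.
\end{enumerate}

\emph{Construction.} For $G'\in\mathcal G'$, the matrix $M_i(G')=G'_{E_i}V_i=I+(G'-H)_{E_i}V_i$ has an inverse of norm at most $2$. Visit the rows $i\in L$ in the order $\prec$. If $G'$ is the current matrix, add to its row $i$ a vector $w\in t_i\pi_i+\mathcal R(V_i)$ that solves
\begin{equation}\label{step}
G'_{E_i}w+\tfrac12|w|^2\mathbf e_i=\Delta_i ,
\end{equation}
where $\mathbf e_i\in\R^{E_i}$ is the coordinate vector of $i$. Equivalently,
\[
w=t_i\pi_i+V_iM_i(G')^{-1}\big(\Delta_i-t_iG'_{E_i}\pi_i-\tfrac12|w|^2\mathbf e_i\big).
\]
By \eqref{pi}, $|G'_{E_i}\pi_i|\le\alpha|\pi_i|/2$, so the right side has norm at most $2\rho_i+|w|^2/\alpha$. As $\rho_i\le\alpha/16$, it maps the ball $|w|\le3\rho_i$ into itself with Lipschitz constant at most $3/8$. Let $w_i$ be its fixed point there. It is smooth in $G'$ by the implicit function theorem.

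Any $D$ of the $w_i$ form a matrix of norm at most $3B\sqrt D/16<\alpha/4$. So if we start in $\mathcal G$, all intermediate matrices lie in $\mathcal G'$. Property (P1) follows from \eqref{pi}. By \eqref{step}, the move of row $i$ raises its inner product with the current row $l$ by $\Delta_{il}$ for $l\in E_i\setminus\{i\}$, and raises its squared norm by $2\Delta_{ii}$. This gives (P2).

\emph{Injectivity and Jacobian.} On $\mathcal G'$ consider the map
\[
\Psi_i(G')=\Big((g'_l)_{l\ne i},\ \ P_{\mathcal R(V_i)^\perp}g_i',\ \ G'_{E_i}g_i'-\tfrac12|g_i'|^2\mathbf e_i\Big).
\]
If two points share the first two components, they differ only in row $i$, by some $V_iq$. Their third components then differ by $M_i(G'')q$, where $G''\in\mathcal G'$ is their midpoint. So $\Psi_i$ is injective. Its Jacobian determinant is a nonzero constant times $\det M_i(G')$.

By \eqref{step}, the move of row $i$ is a translation in the coordinates $\Psi_i$, so it is injective. It changes $M_i(G')$ into $M_i(G')+\mathbf e_iw_i^\top V_i$. Its Jacobian determinant is therefore
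\[
\big(1+\ip{w_i}{\zeta_i(G')}\big)^{-1}>0,\qquad\text{where }\zeta_i(G')=V_iM_i(G')^{-1}\mathbf e_i,\quad|\zeta_i(G')|\le2/\alpha .
\]

\emph{Proof of (P3).} Let $G^{(i)}$ be the matrix just before row $i$ moves. Since $\log(1+r)\le r$,
\begin{equation}\label{cost1}
\cost(\Delta,t)\le\sum_{i\in L}\Big(\ip{g_i-h_i+\zeta_i(G^{(i)})}{w_i}+\tfrac12|w_i|^2\Big).
\end{equation}
The resolvent identity gives $|\zeta_i(G^{(i)})-\zeta_i(G)|\le4\alpha^{-2}(\sum_{l\in E_i}|w_l|^2)^{1/2}$. Each $l\in L$ lies in at most $D$ of the sets $E_i$. By the Cauchy--Schwarz inequality, replacing $\zeta_i(G^{(i)})$ by $\zeta_i(G)$ in \eqref{cost1} causes an error of at most $4\sqrt D\alpha^{-2}\sum_i|w_i|^2\le\sum_i|w_i|^2$.

For $i\in L$ put $\xi_i=g_i-h_i+\zeta_i(G)$ and
\[
\Omega_i=(\Omega_{il})_{l\in E_i}=\big(V_iM_i(G)^{-1}\big)^\top\xi_i,\qquad y_i=\ip{\xi_i-G_{E_i}^\top\Omega_i}{\pi_i}.
\]
All other entries of $\Omega$ and $y$ are zero. For $w\in\mathcal R(V_i)$ we have $\ip{\xi_i}{w}=\ip{\Omega_i}{G_{E_i}w}$. Apply this to $w_i-t_i\pi_i$ and use \eqref{step}:
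\[
\ip{\xi_i}{w_i}=y_it_i+\ip{\Omega_i}{G_{E_i}w_i}=y_it_i+\ip{\Omega_i}{\Delta_i}-\sum_{l:\,l\prec i}\Omega_{il}\ip{w_i}{w_l}-\tfrac12\Omega_{ii}|w_i|^2 .
\]
Finally, $|\Omega_{ii}|\le\frac2\alpha(\frac\alpha4+\frac2\alpha)\le1$. Substituting into \eqref{cost1} proves (P3).

\smallskip\noindent\textit{Step 3: bounds on $\Omega$ for adaptive queries.}
Fix $x$, and now let $E=E(x,G)$ be the set of queries that the test actually makes. The objects of Step 2 refer to this random $E$. We first show that for every deterministic $\Delta$ and every $r>0$,
\begin{equation}\label{markov}
\Prob_0\big(G\in\mathcal G,\ (\Delta,0)\text{ is admissible},\ \cost(\Delta,0)\le-r\ \big|\ x\big)\le e^{-r}.
\end{equation}
Let $\mathcal A$ be the set of $G\in\mathcal G$ for which $(\Delta,0)$ is admissible. For $G\in\mathcal A$ put $\tilde G=\Phi(G)$. Run the test with its linear queries answered from $(x,\tilde G)$, and with the Gram matrix replaced by $xx^\top+\tilde G\tilde G^\top-\Delta-\Delta^\top$. By (P1), (P2) and induction on the queries, it asks the same questions and gets the same answers as on $(x,G)$. So $\tilde G$ determines $E$, and then it determines $G$.

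Thus $G\mapsto\tilde G$ is injective on $\mathcal A$. Changing variables on each of the finitely many pieces where $E$ is constant gives $\int_{\mathcal A}e^{-\cost(\Delta,0)}\varphi(G)\,dG\le1$. Markov's inequality yields \eqref{markov}.

We apply \eqref{markov} to two deterministic families of matrices.

\emph{First family.} Take a nonempty set $U$ of rows, integers $r_i\in[1,D]$ and signs $\varepsilon_i,\varepsilon_i'$ for $i\in U$. Order $U$ by decreasing $r_i$, breaking ties by the index. Put
\[
\Delta_{il}=-\frac{B^2}{36}\sqrt{\frac D{r_i}}\;\varepsilon_i\varepsilon_l'\quad\text{if $i,l\in U$ and $l$ comes before $i$},
\]
and $\Delta_{il}=0$ otherwise. There are at most $(4nD)^j\le n^{3j}$ choices with $|U|=j$. For them we take $r=4j\log n$.

\emph{Second family.} For a set $U$ of rows, let $\mu_U$ be $\mu$ with its entries outside $U$ replaced by zero. For each $U$ with $|U^c|\le3Q/D$, put $\Delta=B^2\mu_U\mu_U^\top/(16\|\mu\|_\infty^2)$. There are at most $n^{4Q/D}$ choices. For them we take $r=5(Q/D)\log n$.

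The events in \eqref{markov} for the two families have total probability at most $\sum_{j\ge1}n^{-j}+n^{-Q/D}\le3/n$. Let $\mathcal E$ be the event that none of them occurs, that $G\in\mathcal G$, and that $\|x\|_\infty\le B$. Then $\Prob_0(\mathcal E)=1-o(1)$. The rest of this step takes place on $\mathcal E$. Its conclusions are trivial if $L$ is empty.

Define
\[
\omega=\max_{\emptyset\ne U\subset L}\ \max_{\varepsilon,\varepsilon'\in\{\pm1\}^U}\ \frac1{|U|}\sum_{i,l\in U,\ l\prec i}\sqrt{\frac D{d_i}}\;\Omega_{il}\,\varepsilon_i\varepsilon_l' .
\]
By Lemma \ref{groth}, for all $U\subset L$ and all vectors $q_i,q'_l$,
\begin{equation}\label{gr}
\Big|\sum_{i,l\in U,\ l\prec i}\sqrt{\frac D{d_i}}\;\Omega_{il}\ip{q_i}{q'_l}\Big|\le2\omega|U|\max_i|q_i|\max_l|q'_l| .
\end{equation}
Take the member of the first family given by a maximizer $(U,\varepsilon,\varepsilon')$ and by $r_i=d_i$. It has $\rho_i\le B/36$, so it is admissible. Moreover $|w_i|\le B/12$ on $U$ and $w_i=0$ elsewhere. Use (P3), and \eqref{gr} with $q_i=\sqrt{d_i/D}\,w_i$ and $q'_l=w_l$:
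\[
-4|U|\log n<\cost(\Delta,0)\le-\frac{B^2}{36}\omega|U|+(2\omega+2)|U|\frac{B^2}{144}=-\frac{B^2|U|}{72}(\omega-1).
\]
Since $B^2\ge64\log n$, we conclude that $\omega\le6$.

Now let $(\Delta,t)$ be any admissible pair with $\rho_i\le\eta\sqrt{d_i/D}$ for all $i\in L$. By (P1) and \eqref{count}, $\sum_i|w_i|^2\le27\eta^2Q/D$. Put $U_j=\{i\in L:d_i\ge j\}$ for $j\ge1$. Each $i\in L$ lies in exactly $d_i$ of these sets, and $l\prec i\in U_j$ implies $l\in U_j$. Therefore
\[
\sum_{l\prec i}\Omega_{il}\ip{w_i}{w_l}=\sum_{j=1}^D\ \sum_{i,l\in U_j,\ l\prec i}\sqrt{\frac D{d_i}}\;\Omega_{il}\Big\langle\frac{w_i}{\sqrt{d_i}},\frac{w_l}{\sqrt D}\Big\rangle .
\]
By \eqref{gr}, the absolute value of this sum is at most $12\cdot9\eta^2D^{-1}\sum_j|U_j|\le324\eta^2Q/D$. So (P3) gives, for all such pairs simultaneously,
\begin{equation}\label{cost2}
\cost(\Delta,t)\le\ip{\Omega}{\Delta}+\ip{y}{t}+400\,\eta^2Q/D .
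\end{equation}
By \eqref{count}, the second family has a member with $U=L$. It is admissible, with $\eta=B/16$, and its cost exceeds $-5(Q/D)\log n$. Hence \eqref{cost2} gives
\begin{equation}\label{mumu}
-\ip{\Omega}{\mu_L\mu_L^\top}\le30\,\|\mu\|_\infty^2\,Q/D .
\end{equation}

\smallskip\noindent\textit{Step 4: the two shifts.}
On $\mathcal E$ put
\[
t^\pm=\pm\mu_L,\qquad\Delta^\pm=\mp\mu_Lx^\top-\tfrac12\mu_L\mu_L^\top .
\]
By \eqref{small}, $\|\mu\|_\infty\le B/48$ if $c_0$ is small. Then $|\Delta^\pm_{il}|\le2B\|\mu\|_\infty$, and \eqref{pi} gives $\rho_i\le3\|\mu\|_\infty\sqrt{d_i/D}$. So both pairs are admissible, with $\eta=3\|\mu\|_\infty$. Let $\Phi^\pm$ be the corresponding maps, and consider
\[
(x,G)\longmapsto\big(x\pm\mu_L,\ \Phi^\pm(G)\big).
\]
We have $(x\pm\mu_L)(x\pm\mu_L)^\top+\Delta^\pm+(\Delta^\pm)^\top=xx^\top$. By (P1) and (P2), these two maps change none of the numbers seen by the test. As in Step 3, the image determines $E$, then $x$, then $G$. So both maps are injective on $\mathcal E$ and preserve $\hat\vartheta$.

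For each value of $E$, change variables first in $G$ and then in $x$. This gives, for $j\in\{-1,1\}$,
\begin{equation}\label{dom}
\Prob_{\pm1}(\hat\vartheta=j)\ge\E_0\big[\mathbf 1_{\mathcal E}\mathbf 1_{\{\hat\vartheta=j\}}\,\ell_\pm\big],
\end{equation}
where
\[
\log\ell_\pm=\pm\ip{x-x^0}{\mu_{L^c}}-\tfrac12|\mu_{L^c}|^2-\cost(\Delta^\pm,t^\pm).
\]
Note that $t^++t^-=0$ and $\Delta^++\Delta^-=-\mu_L\mu_L^\top$. By \eqref{count}, \eqref{cost2} and \eqref{mumu},
\[
-\log(\ell_+\ell_-)\le(3+7200+30)\,\|\mu\|_\infty^2\,Q/D\le\log2\quad\text{on }\mathcal E,
\]
where the last inequality follows from \eqref{small} for small $c_0$. Summing \eqref{dom} over $j$ and over both signs gives $\E_0[\mathbf 1_{\mathcal E}\max\{\ell_+,\ell_-\}]\le2$. By \eqref{dom} and the Cauchy--Schwarz inequality,
\[
\Prob_1(\hat\vartheta=-1)+\Prob_{-1}(\hat\vartheta=1)\ge\E_0\big[\mathbf 1_{\mathcal E}\min\{\ell_+,\ell_-\}\big]\ge\frac{\big(\E_0[\mathbf 1_{\mathcal E}\sqrt{\ell_+\ell_-}\,]\big)^2}{2}\ge\frac{\Prob_0(\mathcal E)^2}{4}.
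\]
Averaging over $(x^0,H)$, the sum of the two error probabilities is at least $\frac14-o(1)\ge\frac18$.
\end{proof}

\section{An Example}\label{example}

Consider the design used in the experiment of \cite{GS}. The predictor $X$ is Brownian motion on $[0,1]$, the noise is Gaussian, and
\[
k(t,t')=\sum_{j\ge1}\frac{2}{(j\pi)^4}\cos(j\pi t)\cos(j\pi t').
\]
The functions $e_j(t)=\sqrt2(j\pi)^{-2}\cos(j\pi t)$ form an orthonormal basis of $\cH$. Integration by parts gives
\[
\ip{J^*X}{e_j}_\cH=-(j\pi)^{-3}\int_0^1\sqrt2\sin(j\pi t)\,dX(t).
\]
These variables are independent, so $\tau_j=(j\pi)^{-6}$ and $b=6$.

On the unit ball of $\cH$, where $s=0$, the best squared prediction error is $n^{-6/7}+Q^{-3/4}$ up to logarithms. The Nystr\"om estimator reaches $n^{-6/7}$ with $n^{1/7}$ uniformly chosen curves and $n^{8/7}$ kernel entries. No algorithm reaches it by reading $o(n^{8/7}/\log^2n)$ kernel entries, grid values and Fourier coefficients, in any combination. For $s=\frac12$ the trade-off is $n^{-12/13}+Q^{-6/7}$, and the minimax rate costs $n^{14/13}$.

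\begin{remark}[Concluding Remarks]
For Gaussian predictors, Theorem \ref{main} determines how the accuracy of FLR depends jointly on the sample size and on the query budget. In the range $0\le s\le\frac12$ studied in \cite{GS}, Corollary \ref{cor} and Remark \ref{time} show that uniform Nystr\"om subsampling is optimal up to logarithms, both in queries and in running time, when each query counts as one operation. We do not know whether the factor $\log^2n$ in Corollary \ref{cor} can be removed, or for which non-Gaussian predictors the lower bound persists.
\end{remark}

\end{document}
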